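\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\SSat}{\mathcal{S}}
\newcommand{\WW}{\mathcal{W}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Convergence guarantees for Soft Muon: Sharp learning rates\\
under unbounded curvature and optimal linear rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we determine, up to universal constants, the constant learning rates for which Soft Muon converges from every initial state when the curvature of the loss may grow with its gradient. For lower-bounded $(L_0,L_1)$-smooth losses on $m\times n$ matrices, $3\le m\le n$, with regularizer $\eps$ and any momentum $\beta\in[0,1)$, the threshold has order
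\[
\min\left\{\frac{\eps}{L_0},\ \frac{1}{mL_1},\ \frac{\sqrt{1-\beta}}{m^{3/4}L_1}\right\}.
\]
Below it, $\nabla f(x_k)\to0$. Above it, convergence fails even under a global Polyak--\L{}ojasiewicz (P\L{}) inequality. If the curvature may grow superlinearly, no constant learning rate is safe. Under the P\L{} inequality we prove a linear rate that does not depend on the starting point, after a transient proportional to the worst-case distance to the minimizers. For fixed $\beta$ and a matched regularizer, both have optimal order. These results strengthen the convergence theorem of de~Oliveira, Jatkar, Vicinansa and Sontag, which requires $L_1=0$ and $\beta<1/\sqrt2$. Finally, on convex losses, the Nesterov momentum of Muon's reference implementation attains the accelerated rate $\sqrt{L_0/\mu}$ from every starting point, with one set of constant hyperparameters.
\end{abstract}

\section{Introduction}

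Muon~\cite{jordan} updates a weight matrix along an approximate orthogonalization of its momentum, a direction motivated by steepest descent in the spectral norm~\cite{bernstein}. Exact orthogonalization gives steps whose length does not vanish, so most analyses bound the average or the best gradient over a finite horizon~\cite{shen,gluon,peng}.

De~Oliveira, Jatkar, Vicinansa and Sontag~\cite{source} modeled the regularized Newton--Schulz iteration by a soft sign and called the resulting method \emph{Soft Muon}. They proved that its gradients vanish and its function values converge linearly. Their theorem assumes that $f$ is proper and $L$-smooth, has a unique minimizer, and satisfies a P\L{} inequality. It also requires $\beta<1/\sqrt2$ and a learning rate that depends on the starting point. Li and Tan~\cite{litan} then proved that the gradients vanish for the finite Newton--Schulz map, for every $\beta<1$ and every lower-bounded $L$-smooth loss, at learning rates of order $(1-\beta)\eps/L$. They note that, with Nesterov momentum, this range falls short of the local stability range by a factor of order $(1-\beta)^{-2}$. Constant learning rates on strongly convex quadratics are studied in~\cite{jawanpuria}.

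All of these constant-step results need a global bound on the curvature. However, the usual reason to normalize an update is that no such bound is available. Zhang, He, Sra and Jadbabaie~\cite{zhanghe} introduced $(L_0,L_1)$-smoothness, in which the curvature is at most $L_0+L_1\|\nabla f\|$, to describe the training of language models. Finite-horizon guarantees for Muon under conditions of this kind appear in~\cite{gluon,peng}. For vector methods, the closest result is that of Zhang, Jin, Fang and Wang~\cite{zhangjin} on clipped momentum, where both step-size parameters are proportional to $1-\beta$. Momentum applied after a nonlinear preconditioner is analyzed in~\cite{oikonomidis}.

In this paper, we find the order of the largest safe learning rate of Soft Muon on $(L_0,L_1)$-smooth losses, jointly in $\eps,L_0,L_1,\beta$ and $m$ (Theorems~\ref{thm:main} and~\ref{thm:sharp}). Momentum costs at most a factor $\sqrt{1-\beta}$, and it costs nothing while $1-\beta\ge m^{-1/2}$. We also replace the linear rate of~\cite{source}, which deteriorates with the size of the initial gradient, by one that does not (Corollary~\ref{cor:rate}).

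We then turn to Nesterov momentum. For convex losses, we show that it enlarges the $L_0$ part of the range by a factor of order $(1-\beta)^{-1}$ and gives the accelerated rate (Theorem~\ref{thm:nest} and Corollary~\ref{cor:nest}). Earlier accelerated methods for $(L_0,L_1)$-smooth losses use step sizes that depend on the starting point, schedules, or line searches~\cite{liqian,gorbunov,vankov}.

Several of our tools are borrowed. The sum of the loss and a convex kinetic energy is the Lyapunov function of Hamiltonian descent~\cite{maddison}, and related functions are used in~\cite{zhangjin,lionk}. Regularized Muon is given a Hamiltonian form in~\cite{mustafi}. The damping effect of Nesterov's gradient correction is explained in~\cite{shi}, and our counterexample adapts the rotating heavy-ball orbits of~\cite{goujaud}. The main new step is to bound the curvature on a window of iterations by the energy dissipated on that same window. The appendix contains all the proofs.

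\section{Problem Setup and Preliminary Observations}

Let $n\ge m\ge1$. We write $\|\cdot\|$ and $\ip{\cdot}{\cdot}$ for the Frobenius norm and inner product on $\R^{m\times n}$, $\|\cdot\|_{\op}$ for the spectral norm, and $e_{ij}$ for the matrix units. Hessians carry the operator norm induced by $\|\cdot\|$. The letters $C,c$ denote positive universal constants that may change between occurrences. Throughout, $f:\R^{m\times n}\to\R$ is differentiable and $f^*:=\inf f>-\infty$.

For $L_0>0$ and $L_1\ge0$, put $L(x):=L_0+L_1\|\nabla f(x)\|$. Following~\cite{zhangjin}, we call $f$ \emph{$(L_0,L_1)$-smooth} if
\begin{equation}\label{eq:smooth}
\|\nabla f(x+v)-\nabla f(x)\|\le L(x)\|v\|\qquad\text{whenever } L_1\|v\|\le1 .
\end{equation}
The case $L_1=0$ is ordinary $L_0$-smoothness. Integrating \eqref{eq:smooth} gives
\begin{equation}\label{eq:descent}
f(x+v)\le f(x)+\ip{\nabla f(x)}{v}+\tfrac12L(x)\|v\|^2\qquad\text{whenever } L_1\|v\|\le1 .
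\end{equation}
A $C^2$ function with $\|\nabla^2f(x)\|\le\frac12L(x)$ for all $x$ satisfies \eqref{eq:smooth}. Indeed, the maximum $R$ of $\|\nabla f(\cdot)-\nabla f(x)\|$ on the segment $[x,x+v]$ obeys $R\le\frac12(L(x)+L_1R)\|v\|$.

As in~\cite{source}, $f$ satisfies the \emph{P\L{} inequality} with constant $\mu>0$ if
\begin{equation}\label{eq:PL}
\|\nabla f(x)\|^2\ge\mu\,(f(x)-f^*)\qquad\text{for all }x .
\end{equation}
Since $\mu$ can always be decreased, we take $\mu\le2L_0$.

\subsection{Soft Muon and its kinetic energy}

For $\eps>0$, the soft sign is $\SSat(H):=(HH^\top+\eps^2I)^{-1/2}H$. Given $\alpha>0$, $\beta\in[0,1)$ and an initial state $(x_0,H_0)$, \emph{Soft Muon}~\cite{source} is the iteration
\begin{subequations}\label{eq:soft}
\begin{align}
H_k&=\beta H_{k-1}+(1-\beta)\nabla f(x_{k-1}),\\
x_k&=x_{k-1}-\alpha\,\SSat(H_k).
\end{align}
\end{subequations}
The soft sign satisfies $\|\SSat(H)\|_{\op}\le1$ and $\|\SSat(H)\|\le\min\{\sqrt m,\|H\|/\eps\}$. It is the gradient of the smoothed nuclear norm
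\[
K(H):=\sum_{i=1}^m\Big(\sqrt{\sigma_i(H)^2+\eps^2}-\eps\Big),
\]
which serves as a kinetic energy. We will use the following standard properties.

\begin{proposition}\label{prop:K}
For all $H,Y\in\R^{m\times n}$,
\begin{align}
&K(Y)\ge K(H)+\ip{\SSat(H)}{Y-H}+\tfrac\eps2\|\SSat(Y)-\SSat(H)\|^2,\tag{K1}\label{K1}\\
&\ip{H}{\SSat(H)}\ge K(H)+\tfrac\eps2\|\SSat(H)\|^2,\qquad K(H)\ge\tfrac\eps2\|\SSat(H)\|^2,\tag{K2}\label{K2}\\
&\|H\|\le K(H)+\min\big\{\eps,\sqrt{2\eps K(H)}\big\},\tag{K3}\label{K3}\\
&\ip HY\le K(H)+\eps\|Y\|^2\quad\text{if }\|Y\|_{\op}\le1.\tag{K4}\label{K4}
\end{align}
\end{proposition}

\subsection{Which learning rates should be safe?}

Our results are stated in terms of
\begin{equation}\label{eq:scales}
\alpha_0:=\frac{\eps}{L_0},\qquad
\alpha_1:=\frac1{L_1}\min\left\{\frac1m,\ \frac{\sqrt{1-\beta}}{m^{3/4}}\right\},
\end{equation}
with $\alpha_1=\infty$ if $L_1=0$. The scale $\alpha_0$ reflects the gain $1/\eps$ of the soft sign at the origin.

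The following informal count explains $\alpha_1$. A step has length at most $\alpha\sqrt m$, so a large gradient keeps its direction for about $N=1/(\alpha L_1\sqrt m)$ iterations. In that time the momentum reaches size $\min\{1,(1-\beta)N\}\|\nabla f\|$. Friction removes energy of order at least $\alpha\|H_k\|$ per step, while curvature adds at most $\alpha^2mL_1\|\nabla f\|$. These two bounds balance when $\alpha$ has order $\alpha_1$. The next section proves that this balance is the true threshold.

\section{Soft Muon under unbounded curvature}

Define the initial energy $\Delta$ and the factor $\chi$ by
\begin{equation}\label{eq:chi}
\Delta:=f(x_0)-f^*+\frac{\alpha\beta}{1-\beta}K(H_0),\qquad
\chi:=1+\sqrt{\frac{\alpha L_0}{(1-\beta)\eps}}+\frac{\alpha L_1\sqrt m}{1-\beta}.
\end{equation}
For $H_0=0$, the energy $\Delta$ is the initial optimality gap.

\begin{theorem}\label{thm:main}
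Let $f$ be $(L_0,L_1)$-smooth and bounded below, let $\beta\in[0,1)$, and let
\begin{equation}\label{eq:step}
0<\alpha\le\min\{\alpha_0/2,\ \alpha_1/400\}.
\end{equation}
Then Soft Muon \eqref{eq:soft} satisfies $\lim_{k\to\infty}\|\nabla f(x_k)\|=0$ from every initial state. Moreover, for every $\eta>0$,
\begin{equation}\label{eq:count}
\#\{k\ge0:\|\nabla f(x_k)\|>\eta\}\le\frac{C\Delta}{\alpha}\left(\frac\chi\eta+\frac{\chi^2\eps}{\eta^2}\right).
\end{equation}
\end{theorem}

Adding the P\L{} inequality gives a rate for the last iterate.

\begin{corollary}\label{cor:rate}
In the setting of Theorem~\ref{thm:main}, assume \eqref{eq:PL}. Then $x_k$ converges to a global minimizer. For $0<\eta\le\Delta$, we have $f(x_k)-f^*\le\eta$ for all
\begin{equation}\label{eq:rate}
k\ge C\left(\frac\chi\alpha\sqrt{\frac\Delta\mu}+\frac{\chi^2\eps}{\alpha\mu}\log\frac{2\Delta}\eta\right).
\end{equation}
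\end{corollary}

Condition \eqref{eq:step} implies $\chi\le2/\sqrt{1-\beta}$. For any $\alpha\le\alpha_1/400$, the matched regularizer $\eps=2\alpha L_0$ therefore gives the iteration count
\begin{equation}\label{eq:tuned}
O\left(\frac{1}{\alpha\sqrt{1-\beta}}\sqrt{\frac\Delta\mu}+\frac{L_0}{(1-\beta)\mu}\log\frac{2\Delta}\eta\right).
\end{equation}
The coefficient of the logarithm does not involve $x_0$, $L_1$ or $m$. Section~\ref{sec:examples} shows that, for fixed $\beta$, neither term can be improved.

For comparison, let $L_1=0$, and let $\Gamma$ be the largest gradient norm on a sublevel set containing $x_0$. The proof in~\cite{source} requires $\alpha<\eps^2/(2L_0\sqrt{\Gamma^2+\eps^2})$, a range contained in \eqref{eq:step}. It yields a coefficient of order at least $(L_0/\mu)(1+\Gamma^2/\eps^2)$ in front of the logarithm. The extra factor $\Gamma^2/\eps^2$ is large precisely when the soft sign acts as an orthogonalization.

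\subsection{Why larger learning rates fail}

The range \eqref{eq:step} has the right order in every parameter, even among losses that satisfy the P\L{} inequality with a bounded ratio $L_0/\mu$.

\begin{theorem}\label{thm:sharp}
There are universal constants $C,c>0$ with the following property. Let $n\ge m\ge3$, $\beta\in[0,1)$, $\eps,L_0>0$, $L_1\ge0$, and $\alpha\ge C\min\{\alpha_0,\alpha_1\}$. Then there are a $C^\infty$, $(L_0,L_1)$-smooth loss satisfying \eqref{eq:PL} with $\mu=cL_0$, and an initial state, such that $\|\nabla f(x_k)\|$ is a positive constant along \eqref{eq:soft}.
\end{theorem}

The orbit responsible for $\alpha_1$ is a helix. Its gradient has one large singular value, whose singular vector rotates, and $m-2$ small ones. Orthogonalization amplifies the small singular values into a fast drift. The drift keeps the large component rotating, and the rotation keeps the momentum too small to dissipate the energy. The same orbit shows that linear growth of the curvature cannot be relaxed.

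\begin{corollary}\label{cor:super}
Let $n\ge m\ge3$, and let $\ell:[0,\infty)\to(0,\infty)$ be nondecreasing with $\ell(u)/u\to\infty$ as $u\to\infty$. For all $\alpha,\eps>0$ and $\beta\in[0,1)$, there are a $C^\infty$ loss satisfying a P\L{} inequality and $\|\nabla^2f\|\le\ell(\|\nabla f\|)$, and an initial state, such that $\|\nabla f(x_k)\|$ is a positive constant along \eqref{eq:soft}.
\end{corollary}

We next ask what Nesterov momentum adds to these guarantees.

\section{An accelerated Nesterov-based Soft Muon}

The Muesterov method of~\cite{source} normalizes the gradient and then applies momentum. We use the opposite order, which is the default in the reference implementation of Muon~\cite{jordan}:
\begin{subequations}\label{eq:nest}
\begin{align}
H_k&=\beta H_{k-1}+(1-\beta)\nabla f(x_{k-1}),\\
Q_k&=\beta H_k+(1-\beta)\nabla f(x_{k-1}),\\
x_k&=x_{k-1}-\alpha\,\SSat(Q_k).
\end{align}
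\end{subequations}

\begin{theorem}\label{thm:nest}
Let $f$ be convex, $(L_0,L_1)$-smooth and bounded below, let $\beta\in[0,1)$, and let
\begin{equation}\label{eq:stepN}
0<\alpha\le\min\left\{\frac{\alpha_0}{4(1-\beta)},\ \frac{\alpha_1}{400}\right\}.
\end{equation}
Then \eqref{eq:nest} satisfies $\lim_{k\to\infty}\|\nabla f(x_k)\|=0$ from every initial state.
\end{theorem}

The P\L{} inequality again gives a rate, now without the factor $\chi$.

\begin{corollary}\label{cor:nest}
In the setting of Theorem~\ref{thm:nest}, assume \eqref{eq:PL} and $H_0=0$, so that $\Delta=f(x_0)-f^*$. Then $x_k$ converges to a global minimizer. For $0<\eta\le\Delta$, we have $f(x_k)-f^*\le\eta$ for all
\begin{equation}\label{eq:rateN}
k\ge C\left(\frac1\alpha\sqrt{\frac\Delta\mu}+\Big(\frac1{1-\beta}+\frac{\eps}{\alpha\mu}\Big)\log\frac{2\Delta}\eta\right).
\end{equation}
In particular, for any $\alpha\le\alpha_1/400$, the choices $1-\beta=\sqrt{\mu/(2L_0)}$ and $\eps=4(1-\beta)\alpha L_0$ give the iteration count
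\begin{equation}\label{eq:tunedN}
O\left(\frac1\alpha\sqrt{\frac\Delta\mu}+\sqrt{\frac{L_0}\mu}\,\log\frac{2\Delta}\eta\right).
\end{equation}
\end{corollary}

These hyperparameters depend neither on $x_0$ nor on $\eta$, and the minimizer need not be unique.

\section{Examples and lower bounds}\label{sec:examples}

\subsection{Two closed-form examples}

The loss $f(x)=\sum_{i,j}\cosh x_{ij}$ has unbounded curvature, so the theorems of~\cite{source,litan} do not apply to it. It is convex, satisfies \eqref{eq:PL} with $\mu=2$, and has $\|\nabla^2f\|\le1+\|\nabla f\|$. All our convergence results thus apply with $L_0=L_1=2$.

Next take $f(x)=\frac{L_0}2\|x\|^2$ and $q:=(1-\beta)L_0(1+2\beta)/(1+\beta)$. If $\alpha q>2\eps$, there is $u>0$ with $\alpha q=2\sqrt{q^2u^2+\eps^2}$. Then $x_k=(-1)^ku\,e_{11}$, $H_k=-\frac{1-\beta}{1+\beta}L_0x_k$ is a two-cycle of \eqref{eq:nest}. The condition $\alpha q>2\eps$ is the soft-sign analogue of the local instability threshold in~\cite{litan}, and it holds whenever $\alpha>2\alpha_0/(1-\beta)$. For $L_1=0$, the global range \eqref{eq:stepN} is therefore within a factor $8$ of the best possible.

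\subsection{Optimality of the rates}

Consider any method whose steps have spectral norm at most $\alpha$. Apply it to the convex loss $f(x)=\frac\mu4x_{11}^2$, starting from $x_{11}=2\sqrt{\Delta/\mu}$. It needs at least $\alpha^{-1}\sqrt{\Delta/\mu}$ steps to reach $f\le\Delta/4$. This matches the first terms of \eqref{eq:tuned} and \eqref{eq:tunedN}.

The second terms match known oracle bounds, which hold already for $L_1=0$, provided that $L_0/\mu$ exceeds a universal constant, $\eta/\Delta$ is small enough, and the dimension is large enough. Every deterministic first-order method needs $\Omega((L_0/\mu)\log(\Delta/\eta))$ gradients on some $L_0$-smooth P\L{} function~\cite[Theorem 3]{yue}. It needs $\Omega(\sqrt{L_0/\mu}\log(\Delta/\eta))$ gradients on some $L_0$-smooth, $(\mu/2)$-strongly convex function~\cite{nemirovski}. Among deterministic methods with steps of spectral norm at most $\alpha$, the count \eqref{eq:tuned} thus has optimal order for each fixed $\beta$, and \eqref{eq:tunedN} has optimal order on convex losses.

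\section{Conclusion}

We have shown that Soft Muon converges with a constant learning rate on $(L_0,L_1)$-smooth losses, found the order of the largest such rate, and obtained linear rates of optimal order.

Several questions remain. Our proofs use exact gradients and the convexity of $K$, so they do not cover the tuned Newton--Schulz polynomial, which is not monotone. The helix of Theorem~\ref{thm:sharp} starts from a chosen momentum, on a loss that is not proper. Finally, we do not claim that $\alpha_1$ is sharp for convex losses, or that \eqref{eq:rate} has the best dependence on $\beta$.

\appendix
\section{Proofs of the results}

\subsection{Proof of Proposition~\ref{prop:K}}

\paragraph{Statement.} The function $K$ satisfies \eqref{K1}--\eqref{K4}.

\begin{proof}
On the ball $\|Y\|_{\op}\le1$, define $\Omega(Y):=\eps\sum_i\big(1-\sqrt{1-\sigma_i(Y)^2}\big)$. Then $\frac\eps2\|Y\|^2\le\Omega(Y)\le\eps\|Y\|^2$. Von Neumann's trace inequality and a scalar maximization give
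\[
K(H)=\max_{\|Y\|_{\op}\le1}\big(\ip HY-\Omega(Y)\big),
\]
with the maximum attained at $Y=\SSat(H)$. This proves \eqref{K4} and the first part of \eqref{K2}.

We have $1-\sqrt{1-t^2}=t^2/2+\sum_{j\ge2}c_jt^{2j}$ with $c_j>0$, and $\sum_i\sigma_i(Y)^{2j}$ is a power of a Schatten norm. Hence $\Omega$ is $\eps$-strongly convex. Its conjugate $K$ is therefore convex, with $(1/\eps)$-Lipschitz gradient $\SSat$. Inequality \eqref{K1} holds for every such function~\cite[Theorem 2.1.5]{nesterov}. Taking $H=0$ in it gives the second part of \eqref{K2}.

Finally, $t\mapsto\sqrt{t+\eps^2}-\eps$ is concave and vanishes at $0$, so it is subadditive. Thus $K(H)\ge\sqrt{\|H\|^2+\eps^2}-\eps$. Equivalently, $\|H\|^2\le K(H)^2+2\eps K(H)$, which implies \eqref{K3}.
\end{proof}

\subsection{Estimates shared by both methods}

Write $\gamma:=1-\beta$ and $G_k:=\nabla f(x_k)$. For \eqref{eq:soft}, set $Q_k:=H_k$ and $\tau:=0$. For \eqref{eq:nest}, set $\tau:=\beta$. In both cases,
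\begin{equation}\label{eq:Qrec}
Q_{k+1}=\beta Q_k+\gamma\hat G_k,\qquad \hat G_k:=(1+\tau)G_k-\tau G_{k-1},\qquad k\ge1 .
\end{equation}
For $k\ge1$, define the step, the dissipation, and the cost of excess curvature by
\begin{gather*}
v_k:=x_k-x_{k-1}=-\alpha\SSat(Q_k),\qquad W_k:=\alpha K(Q_k),\\
r_k:=\|v_k\|^2\max\{0,\ L(x_{k-1})-2L_0,\ L(x_k)-2L_0\}.
\end{gather*}
By \eqref{K2},
\begin{equation}\label{eq:v}
\|v_k\|_{\op}\le\alpha,\qquad\|v_k\|\le\alpha\sqrt m,\qquad\|v_k\|^2\le2\alpha W_k/\eps .
\end{equation}
In this subsection we assume only \eqref{eq:smooth} and $\alpha\le\alpha_1/400$. Then
\[
N_1:=\left\lfloor\min\left\{\frac1\gamma,\ \frac1{12\alpha L_1\sqrt m}\right\}\right\rfloor\ge1,
\]
and \eqref{eq:descent} gives
\begin{equation}\label{eq:descr}
f(x_k)\le f(x_{k-1})+\ip{G_{k-1}}{v_k}+L_0\|v_k\|^2+r_k/2 .
\end{equation}
A \emph{window} is a set $I=\{k+1,\dots,k+2N\}$ with $k\ge0$ and $N\ge1$. For a window we write $\bar K:=\frac1{2N}\sum_{j\in I}K(Q_j)$. We repeatedly use $\lfloor t\rfloor\ge t/2$ for $t\ge1$.

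\begin{lemma}\label{lem:window}
If $N\le N_1$, then for every window and every $p\in\{k,\dots,k+2N\}$,
\[
\|G_p\|\le\frac4{\gamma N^2}\sum_{j\in I}\|Q_j\|+6L_0\sum_{j\in I}\|v_j\| .
\]
\end{lemma}

\begin{proof}
The path length $P:=\sum_{j\in I}\|v_j\|$ satisfies $L_1P\le2N\alpha L_1\sqrt m\le1/6$. By \eqref{eq:smooth}, $\|G_i-G_p\|\le L(x_p)P$ for $k\le i\le k+2N$. Hence, for $i\in I$,
\[
\|\hat G_i-G_p\|\le3L(x_p)P\le3L_0P+\tfrac12\|G_p\| .
\]
Let $k+1\le j\le k+N$. By \eqref{eq:Qrec}, the matrix $(Q_{j+N}-\beta^NQ_j)/(1-\beta^N)$ is a convex combination of $\hat G_j,\dots,\hat G_{j+N-1}$. Since $\gamma N\le1$, we have $1-\beta^N\ge1-e^{-\gamma N}\ge\gamma N/2$. Therefore
\[
\tfrac12\|G_p\|\le\frac2{\gamma N}\big(\|Q_j\|+\|Q_{j+N}\|\big)+3L_0P .
\]
Averaging over the $N$ values of $j$ proves the claim.
\end{proof}

\begin{lemma}\label{lem:excess}
If $N$ is a multiple of $N_1$, then $\sum_{j\in I}r_j\le\frac18\sum_{j\in I}W_j$ for every window.
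\end{lemma}

\begin{proof}
By splitting the window, we may take $N=N_1$. The definitions of $N_1$ and $\alpha_1$ give
\[
\frac{\alpha L_1m}{\gamma N}\le2\max\left\{\alpha L_1m,\ \frac{12\alpha^2L_1^2m^{3/2}}\gamma\right\}\le\frac1{200}.
\]
Lemma~\ref{lem:window}, the bound $L_1P\le1/6$ and \eqref{K3} then show that, for $k\le p\le k+2N$,
\[
L(x_p)-2L_0\le\frac{8L_1}{\gamma N}(\eps+\bar K)\le\frac{\eps+\bar K}{25\alpha m}.
\]
By \eqref{eq:v}, we have $\eps\sum_I\|v_j\|^2\le2\alpha\sum_IW_j$ and $\bar K\sum_I\|v_j\|^2\le2N\alpha^2m\bar K=\alpha m\sum_IW_j$. Thus $\sum_Ir_j\le\frac3{25}\sum_IW_j$.
\end{proof}

The energies used below need not decrease at every step. Adding the future cost of excess curvature makes them decrease.

\begin{lemma}\label{lem:lyap}
Let $(E_k)_{k\ge0}$ be nonnegative numbers with
\begin{equation}\label{eq:energy}
E_k\le E_{k-1}-W_k+4r_k\qquad(k\ge1).
\end{equation}
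Then $\sum_{j\in I}W_j\le2(E_k-E_{k+2N})$ whenever $N$ is a multiple of $N_1$. The numbers $\Phi_k:=E_k+4\sum_{j>k}r_j$ satisfy
\[
E_k\le\Phi_k\le2E_k,\qquad\Phi_{k+1}\le\Phi_k-W_{k+1}.
\]
Furthermore $G_k\to0$, and $x_k$ converges if $\Phi_k$ decays geometrically.
\end{lemma}

\begin{proof}
The first claim follows by summing \eqref{eq:energy} over $I$ and applying Lemma~\ref{lem:excess}. Letting $N\to\infty$ gives $\sum_{j>k}W_j\le2E_k$, and hence $4\sum_{j>k}r_j\le E_k$. This proves the bounds on $\Phi_k$, and its decrease is \eqref{eq:energy}. Since $W_k\to0$, both $Q_k$ and $v_k$ tend to zero, by \eqref{K3} and \eqref{eq:v}. Lemma~\ref{lem:window} with $N=1$ gives $G_k\to0$. The last claim follows from $\|v_k\|^2\le2\alpha\Phi_{k-1}/\eps$.
\end{proof}

\begin{lemma}\label{lem:rec}
Let $a,b,M,\bar u>0$ and $\bar u\ge u_0\ge u_1\ge\dots\ge0$. Suppose that
\[
(u_j-u_{j+1})\big(a/\sqrt{u_j}+b/u_j\big)\ge M\qquad\text{whenever }u_j>0 .
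\]
Then, for $\eta>0$, we have $u_j\le\eta$ as soon as $jM\ge2a\sqrt{\bar u}+b\log(\bar u/\eta)$.
\end{lemma}

\begin{proof}
The function $V(u):=2a\sqrt u+b\log u$ is increasing and concave. Suppose $u_j>\eta$. For $i<j$, we have $V(u_i)-V(u_{i+1})\ge V'(u_i)(u_i-u_{i+1})\ge M$. Summing gives $jM\le V(u_0)-V(u_j)<2a\sqrt{\bar u}+b\log(\bar u/\eta)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\paragraph{Statement.} Under \eqref{eq:smooth} and \eqref{eq:step}, Soft Muon satisfies $G_k\to0$ and \eqref{eq:count}.

\begin{proof}
Define $E_k:=f(x_k)-f^*+\frac{\alpha\beta}\gamma K(H_k)\ge0$, so that $E_0=\Delta$. Since $\beta(H_k-H_{k-1})=\gamma(G_{k-1}-H_k)$, inequalities \eqref{K1} and \eqref{K2} give
\[
\frac{\alpha\beta}\gamma\big(K(H_k)-K(H_{k-1})\big)\le\alpha\ip{\SSat(H_k)}{G_{k-1}-H_k}
\le-\ip{G_{k-1}}{v_k}-W_k-\frac\eps{2\alpha}\|v_k\|^2 .
\]
Add \eqref{eq:descr} and use $L_0\le\eps/(2\alpha)$. This proves \eqref{eq:energy}. By Lemma~\ref{lem:lyap}, $G_k\to0$ and $\sum_{j\ge1}W_j\le2\Delta$.

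For \eqref{eq:count}, we use windows with
\[
N:=\min\Big\{N_1,\ \big\lfloor\sqrt{\eps/(\alpha\gamma L_0)}\big\rfloor\Big\}\ge1 .
\]
This choice gives $1/(\gamma N)\le24\chi$ and $N\alpha L_0/\eps\le\chi$. By \eqref{K3}, \eqref{eq:v} and Jensen's inequality,
\[
\sum_I\|H_j\|\le2N\big(\bar K+\sqrt{2\eps\bar K}\big),\qquad
\sum_I\|v_j\|\le\frac{2N\alpha}\eps\sqrt{2\eps\bar K}.
\]
Lemma~\ref{lem:window} now yields
\begin{equation}\label{eq:gradK}
\|G_p\|\le300\chi\big(\bar K+\sqrt{\eps\bar K}\big),\qquad k\le p\le k+2N .
\end{equation}
Consider the disjoint windows with $k=0,2N,4N,\dots$, and assign the indices $k\le p<k+2N$ to the window with parameter $k$. If one of these indices has $\|G_p\|>\eta$, then \eqref{eq:gradK} forces
\[
\bar K\ge\min\left\{\frac\eta{600\chi},\ \frac{\eta^2}{600^2\chi^2\eps}\right\}.
\]
The sum of $2N\alpha\bar K$ over all these windows is at most $2\Delta$. This proves \eqref{eq:count}.
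\end{proof}

\subsection{Proof of Corollary~\ref{cor:rate}}

\paragraph{Statement.} If \eqref{eq:PL} also holds, then $x_k$ converges to a minimizer, and $f(x_k)-f^*\le\eta$ under \eqref{eq:rate}.

\begin{proof}
Keep $E_k$ and $N$ from the previous proof, and take $\Phi_k$ from Lemma~\ref{lem:lyap}. For a window, put $\delta:=(\Phi_k-\Phi_{k+2N})/(2N)\ge\alpha\bar K$. Choose $j\in I$ with $K(H_j)\le\bar K$. We have $\Phi_{k+2N}\le\Phi_j\le2E_j$ and $N\le1/\gamma$. With \eqref{eq:PL} and \eqref{eq:gradK}, this gives
\[
\Phi_k\le2N\delta+2E_j\le\frac{4\delta}\gamma+\frac2\mu\|G_j\|^2
\le\frac{4\delta}\gamma+\frac{600^2\chi^2}\mu\left(\frac{\delta^2}{\alpha^2}+\frac{\eps\delta}\alpha\right).
\]
Since $\mu\le2L_0$, we have $1/\gamma\le2\chi^2\eps/(\alpha\mu)$. Therefore
\[
\Phi_k\le a^2\delta^2+b\delta,\qquad a:=\frac{600\chi}{\alpha\sqrt\mu},\quad b:=(600^2+8)\frac{\chi^2\eps}{\alpha\mu}\ge2N .
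\]
If $\Phi_k>0$, it follows that $\delta(a/\sqrt{\Phi_k}+b/\Phi_k)\ge1$. Indeed, this is immediate when $a\delta\ge\sqrt{\Phi_k}$, and otherwise $a^2\delta^2\le a\delta\sqrt{\Phi_k}$.

Apply Lemma~\ref{lem:rec} with $u_j=\Phi_{2Nj}$, $M=2N$ and $\bar u=2\Delta$. Since $\Phi_k$ is nonincreasing,
\[
f(x_k)-f^*\le\Phi_k\le\eta\qquad\text{for all }k\ge2N+2a\sqrt{2\Delta}+b\log(2\Delta/\eta).
\]
This proves \eqref{eq:rate}. It also shows that $\Phi_k$ decays geometrically. Hence $x_k$ converges, and its limit is a minimizer.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sharp}}

\paragraph{Statement.} If $n\ge m\ge3$ and $\alpha\ge C\min\{\alpha_0,\alpha_1\}$, then Soft Muon has an orbit with constant nonzero gradient norm on some $(L_0,L_1)$-smooth loss that satisfies \eqref{eq:PL} with $\mu=cL_0$.

\begin{proof}
\emph{Step 1: removing critical points with an extra variable.}
Let $\xi,\psi$ be smooth functions on $\R^d$ with $|\psi|\le1$. Suppose that they and their first two derivatives are bounded by some $B\ge1$, and that
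\begin{equation}\label{eq:nondeg}
\max\{1-|\psi|,\ \|\nabla\xi\|-\|\nabla\psi\|\}\ge1/5\quad\text{everywhere}.
\end{equation}
Fix a smooth function $b$ supported in $[-1,1]$, with $b(0)=0$, $b'(0)=1$ and $|b'|\le1$. In particular $|b|\le1$. Fix also a smooth, compactly supported $\zeta:\R\to[0,1]$ with $\zeta=1$ on $[-1,1]$ and $|\zeta'|\le1/(2B)$. Define
\[
\phi(z,w):=z-\psi(w)b(z)+\zeta(z)\xi(w),\qquad(z,w)\in\R\times\R^d .
\]
For $|z|\le1$, we have $\partial_z\phi\ge1-|\psi|$ and $\|\nabla_w\phi\|\ge\|\nabla\xi\|-\|\nabla\psi\|$. For $|z|>1$, we have $\partial_z\phi\ge1/2$. Moreover, $|\phi-z|\le1+B$ everywhere, and $\phi=z$ for large $|z|$. Hence there is $M\ge1$, depending only on $B$, such that
\[
\tfrac15\le\|\nabla\phi\|\le M,\qquad\|\nabla^2\phi\|\le M,\qquad\nabla^2\phi=0\ \text{ where }|\phi|>M .
\]
If $\psi(w)=1$, then $\phi(0,w)=\xi(w)$ and $\nabla\phi(0,w)=(0,\nabla\xi(w))$. Below, $B$ and hence $M$ will be universal.

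Let $\Pi x\in\R\times\R^d$ list the coordinates of $x$ along $d+1$ orthonormal matrices. For $\lambda>0$ and $T\in\R$, set
\[
f(x):=\frac A{2\lambda^2}\big(\phi(\lambda\Pi x)+T\big)^2,\qquad A:=\frac{L_0}{3M^2}.
\]
Since $\phi$ is onto, $f^*=0$. Also $\nabla f=\frac A\lambda(\phi+T)\Pi^\top\nabla\phi$, so \eqref{eq:PL} holds with $\mu=2A/25$. Finally,
\begin{equation}\label{eq:hess}
\|\nabla^2f\|\le\frac{L_0}3+AM|\phi+T|\,\mathbf 1_{\{|\phi|\le M\}}
\le\frac{L_0}3+5M\lambda\|\nabla f\|\,\mathbf 1_{\{|\phi|\le M\}} .
\end{equation}

\emph{Step 2: a straight orbit when $\alpha\ge C\alpha_0$.}
Take $d=1$, $\xi=\sin$, $\psi=\cos$, $T=1$ and $\Pi x=(x_{21},x_{11})$. Condition \eqref{eq:nondeg} follows by separating the cases $|\cos w|\le4/5$ and $|\cos w|>4/5$. The first bound in \eqref{eq:hess} gives $\|\nabla^2f\|\le L_0$, so $f$ is $(L_0,L_1)$-smooth for every $L_1\ge0$.

At the points $x_k=-(2\pi k/\lambda)e_{11}$, the gradient is $(A/\lambda)e_{11}$. If $\alpha>6\pi M^2\alpha_0$, then $\alpha A>2\pi\eps$, and we can choose $\lambda$ with $\alpha A=2\pi\sqrt{A^2/\lambda^2+\eps^2}$. These points, together with $H_k=(A/\lambda)e_{11}$, then form an orbit of \eqref{eq:soft}.

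\emph{Step 3: a helical orbit when $\alpha\ge C\alpha_1$.}
Write $w=(y,t)\in\mathbb C\times\R$, identifying $\mathbb C$ with $\R^2$, and put
\[
\Pi x:=\Big(x_{21},\ x_{11}+\mathrm ix_{12},\ \tfrac1{\sqrt{m-2}}\textstyle\sum_{j=3}^mx_{jj}\Big).
\]
Define
\[
\omega:=\min\{m^{-1/2},\ \gamma^{1/2}m^{-1/4}\}<1,\qquad
\lambda:=\frac\omega\alpha\sqrt{\frac2{m-2}}\le\frac\omega\alpha\sqrt{\frac6m}.
\]
Fix any $g\ge\eps\sqrt m/\omega$, and let
\[
h:=\frac{\gamma g}{1-\beta e^{-\mathrm i\omega}},\qquad
y_0:=\frac{\lambda\alpha h}{(1-e^{\mathrm i\omega})\sqrt{|h|^2+\eps^2}},\qquad
p:=\operatorname{Im}y_0+\frac{\eps\sqrt{m-2}}g .
\]
Since $|1-e^{\mathrm i\omega}|\ge\omega/2$, we have $|y_0|\le5/\sqrt m<3$. The number $y_0$ is a positive multiple of the complex conjugate of
\[
(1-e^{\mathrm i\omega})(1-\beta e^{-\mathrm i\omega})=(1+\beta)(1-\cos\omega)-\mathrm i\gamma\sin\omega .
\]
Using $\cot(\omega/2)\le2/\omega$, we obtain
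\[
0\le\operatorname{Im}y_0\le\frac5{\sqrt m}\min\Big\{1,\frac{2\gamma}\omega\Big\}\le10\,\omega .
\]
For the last inequality, use the first entry of the minimum if $\omega=m^{-1/2}$, and the second if $\omega^2=\gamma/\sqrt m$. Thus $0\le p\le11\omega$.

Fix smooth, compactly supported functions $\psi,\theta:\mathbb C\to[0,1]$ such that $\psi=1$ for $|y|\le3$, $\psi=0$ for $|y|\ge6$, $\|\nabla\psi\|\le1/2$, and $\theta=1$ for $|y|\le7$. Regard $\psi$ as a function of $(y,t)$, and set
\[
\xi(y,t):=\theta(y)\operatorname{Re}(ye^{-\mathrm it})-\frac{p\,\omega}{2\pi}\sin\frac{2\pi t}\omega .
\]
Because $p\le11\omega$, the function $\xi$ and its first two derivatives are bounded by a universal constant. For $|y|\le6$ we have $\nabla_y\xi=e^{\mathrm it}$, and elsewhere $\psi=0$. So \eqref{eq:nondeg} holds. Define $f$ as in Step 1, with $T:=\lambda g/A-\operatorname{Re}y_0$.

At the points $w_k:=(y_0e^{\mathrm ik\omega},k\omega)$, we have
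\[
\psi=1,\qquad\xi=\operatorname{Re}y_0,\qquad\nabla_y\xi=e^{\mathrm ik\omega},\qquad
\partial_t\xi=\operatorname{Im}y_0-p=-\eps\sqrt{m-2}/g .
\]
Set
\[
x_k:=\lambda^{-1}\Pi^\top(0,w_k),\qquad H_k:=\Pi^\top\big(0,\ he^{\mathrm i(k-1)\omega},\ -\eps\sqrt{m-2}\big).
\]
Then
\[
\nabla f(x_k)=\Pi^\top\big(0,\ ge^{\mathrm ik\omega},\ -\eps\sqrt{m-2}\big),
\]
and the definition of $h$ gives $H_{k+1}=\beta H_k+\gamma\nabla f(x_k)$. Since $H_kH_k^\top=\operatorname{diag}(|h|^2,0,\eps^2,\dots,\eps^2)$,
\[
\SSat(H_{k+1})=\Pi^\top\left(0,\ \frac{he^{\mathrm ik\omega}}{\sqrt{|h|^2+\eps^2}},\ -\sqrt{\frac{m-2}2}\right).
\]
The definitions of $y_0$ and $\lambda$ now give $x_{k+1}=x_k-\alpha\SSat(H_{k+1})$. So $(x_k,H_k)$ is an orbit of \eqref{eq:soft} with constant nonzero gradient norm. Up to this point, $\alpha>0$ was arbitrary.

It remains to check smoothness. We have $\omega/\sqrt m=L_1\alpha_1$, so $\lambda\le\sqrt6L_1\alpha_1/\alpha$. If $\alpha\ge25M\alpha_1$, then $5M\lambda\le L_1/2$. By \eqref{eq:hess}, $\|\nabla^2f(x)\|\le\frac12L(x)$, and so $f$ is $(L_0,L_1)$-smooth.
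\end{proof}

\subsection{Proof of Corollary~\ref{cor:super}}

\paragraph{Statement.} If $\ell(u)/u\to\infty$, then every choice of $\alpha,\beta,\eps$ fails on some P\L{} loss with $\|\nabla^2f\|\le\ell(\|\nabla f\|)$.

\begin{proof}
Use the loss and orbit of Step 3 with $L_0=\ell(0)$. The numbers $M,A,\lambda$ do not depend on $g$, while $T\to\infty$ as $g\to\infty$. Where $|\phi|\le M$, we have $\|\nabla f\|\ge A(T-M)/(5\lambda)$. For large $g$, it follows that $5M\lambda\|\nabla f\|\le\frac12\ell(\|\nabla f\|)$ on that set. Now \eqref{eq:hess} gives $\|\nabla^2f\|\le\ell(\|\nabla f\|)$ everywhere.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:nest}}

\paragraph{Statement.} If $f$ is convex and \eqref{eq:smooth} and \eqref{eq:stepN} hold, then \eqref{eq:nest} satisfies $G_k\to0$.

\begin{proof}
Put $s:=\alpha\gamma/\eps$, so that $1/s\ge4L_0$, and put $T_k:=W_k/\gamma$. In this notation, \eqref{K2} reads
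\begin{equation}\label{eq:T}
\frac\alpha\gamma\ip{Q_k}{\SSat(Q_k)}\ge T_k+\frac{\|v_k\|^2}{2s},\qquad T_k\ge\frac{\|v_k\|^2}{2s}.
\end{equation}
For $k\ge1$, define
\[
U_k:=f(x_{k-1})-f^*+\ip{G_{k-1}}{v_k}+\beta T_k,\qquad E_k:=U_k+\frac\gamma{2s}\|v_k\|^2+2r_k .
\]
By \eqref{eq:descr}, \eqref{eq:T} and convexity,
\begin{equation}\label{eq:sandwich}
f(x_k)-f^*\le E_k\le f(x_k)-f^*+W_k/\gamma+2r_k .
\end{equation}

Fix $k\ge1$, and write
\[
u:=G_k-G_{k-1},\qquad q:=v_{k+1}-v_k,\qquad B:=f(x_k)-f(x_{k-1})-\ip{G_{k-1}}{v_k}.
\]
By \eqref{eq:Qrec}, $\beta(Q_{k+1}-Q_k)=\gamma(G_k+\beta u-Q_{k+1})$. Apply \eqref{K1} with $H=Q_{k+1}$ and $Y=Q_k$, and then \eqref{eq:T}. This gives
\[
\beta(T_{k+1}-T_k)\le-\ip{G_k+\beta u}{v_{k+1}}-\frac\beta{2s}\|q\|^2-W_{k+1}-\frac\gamma{2s}\|v_{k+1}\|^2 .
\]
Consequently,
\begin{equation}\label{eq:U}
U_{k+1}-U_k\le B-\beta\ip u{v_{k+1}}-\frac\beta{2s}\|q\|^2-W_{k+1}-\frac\gamma{2s}\|v_{k+1}\|^2 .
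\end{equation}

We bound $B$ in two ways. Let $\Lambda:=L(x_{k-1})$. First, \eqref{eq:descent} gives $B\le\frac\Lambda2\|v_k\|^2$. Second, consider the point $x_k-v_{k+1}=x_{k-1}-q$, and note that $L_1\|q\|\le2\alpha L_1\sqrt m\le1$. Convexity at $x_k$ and \eqref{eq:descent} at $x_{k-1}$ give
\[
f(x_k)-\ip{G_k}{v_{k+1}}\le f(x_{k-1}-q)\le f(x_{k-1})-\ip{G_{k-1}}q+\frac\Lambda2\|q\|^2 .
\]
That is, $B\le\ip u{v_{k+1}}+\frac\Lambda2\|q\|^2$.

By \eqref{eq:smooth}, $\Lambda\le2L(x_k)\le1/s+2\max\{0,L(x_k)-2L_0\}$. Combining the two bounds on $B$ with weights $\gamma$ and $\beta$ therefore yields
\[
B\le\beta\ip u{v_{k+1}}+\frac\gamma{2s}\|v_k\|^2+\frac\beta{2s}\|q\|^2+2r_k+2r_{k+1},
\]
where we used $\gamma\|v_k\|^2+\beta\|q\|^2\le2\|v_k\|^2+2\|v_{k+1}\|^2$. Substituting into \eqref{eq:U} gives $E_{k+1}\le E_k-W_{k+1}+4r_{k+1}$.

With $E_0:=E_1+W_1$, inequality \eqref{eq:energy} thus holds for all $k\ge1$. Lemma~\ref{lem:lyap} completes the proof.
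\end{proof}

\subsection{Proof of Corollary~\ref{cor:nest}}

\paragraph{Statement.} If also \eqref{eq:PL} holds and $H_0=0$, then $x_k$ converges to a minimizer, and $f(x_k)-f^*\le\eta$ under \eqref{eq:rateN}.

\begin{proof}
\emph{Step 1: the initial energy.}
Keep $E_k$ from the previous proof for $k\ge1$. Let $P_0:=-\ip{G_0}{v_1}$. Since $Q_1=(1+\beta)\gamma G_0$, inequality \eqref{eq:T} gives
\[
(1+\beta)P_0\ge T_1+\frac{\|v_1\|^2}{2s}\ge4L_0\|v_1\|^2 .
\]
Hence $E_1+W_1\le\Delta+\beta P_0+2r_1$. Also, \eqref{eq:descr} gives $0\le\Delta-P_0/2+r_1/2$. Together, $E_1+W_1\le3\Delta+3r_1$. We may therefore take $E_0:=3\Delta$ in \eqref{eq:energy}, and then $E_k\ge f(x_k)-f^*$ for all $k\ge0$.

\emph{Step 2: comparison with a nearby point.}
Let $N:=N_1\lfloor1/(\gamma N_1)\rfloor$, so that $1/2\le\gamma N\le1$. Fix a window $I$, and put $\WW:=\sum_IW_j$ and $\rho:=\gamma\eps/\alpha$. We claim that
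\begin{equation}\label{eq:master}
E_k\le f(z)-f^*+120\rho d^2+120\,(E_k-E_{k+2N})
\end{equation}
for every $z$ with $f(z)\le f(x_k)$ and $d:=\|z-x_k\|\le\alpha N$.

Consider the weights $w_i:=\max\{0,N-|i-k-N|\}/N^2$. They sum to $1$ and vanish unless $k<i<k+2N$. We bound the sum $\Sigma:=\sum_iw_i\ip{\hat G_i}{x_i-z}$ from both sides.

For the lower bound, let $B_i:=f(z)-f(x_i)+\ip{G_i}{x_i-z}\ge0$. Convexity gives $\ip{G_{i-1}}{x_i-z}\le f(x_i)-f(z)+B_{i-1}$, and hence
\[
\ip{\hat G_i}{x_i-z}\ge f(x_i)-f(z)+(1+\beta)B_i-\beta B_{i-1}.
\]
For $i>k$ we have $w_{i+1}\le2w_i$, so the total coefficient $(1+\beta)w_i-\beta w_{i+1}$ of $B_i$ is nonnegative. The coefficient of $B_k$ is $-\beta/N^2$, and $B_k\le\|G_k\|d$. Thus
\[
\Sigma\ge\sum_iw_if(x_i)-f(z)-\|G_k\|d/N^2 .
\]
Lemma~\ref{lem:window} for the window $\{k+1,k+2\}$, together with $L_0\|v_j\|\le\alpha L_0\|Q_j\|/\eps\le\|Q_j\|/(4\gamma)$, gives $\|G_k\|\le\frac6\gamma(\|Q_{k+1}\|+\|Q_{k+2}\|)$. Applying \eqref{K4} with $Y$ parallel to $Q_j$ and $\|Y\|=d/(\alpha N)\le1$ gives $\|Q_j\|d/N\le W_j+\eps d^2/(\alpha N^2)$. Therefore
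\begin{equation}\label{eq:lowS}
\Sigma\ge\sum_iw_if(x_i)-f(z)-12\WW-96\rho d^2 .
\end{equation}

For the upper bound, \eqref{eq:Qrec} and summation by parts give
\[
\Sigma=\frac1\gamma\sum_{j\in I}\ip{Q_j}{Y_j},\qquad Y_j:=(w_{j-1}-\beta w_j)(x_j-z)-w_{j-1}v_j .
\]
Here $|w_{j-1}-\beta w_j|\le2/N^2$, $w_{j-1}\le1/N$, and $\|x_j-z\|_{\op}\le3\alpha N$. With $V:=\sum_I\|v_j\|^2\le2\alpha\WW/\eps$, we also have $\|x_j-z\|\le d+\sqrt{2NV}$. It follows that
\[
\|Y_j\|_{\op}\le\frac{7\alpha}N,\qquad\sum_I\|Y_j\|^2\le\frac{24d^2}{N^3}+\frac{51V}{N^2}.
\]
Applying \eqref{K4} to $NY_j/(7\alpha)$, we obtain
\begin{equation}\label{eq:upS}
\Sigma\le\frac{7\WW}{\gamma N}+\frac{\eps N}{7\alpha\gamma}\sum_I\|Y_j\|^2\le44\WW+16\rho d^2 .
\end{equation}

By \eqref{eq:energy}, \eqref{eq:sandwich} and Lemma~\ref{lem:excess}, every $i\in I$ satisfies
\[
E_{k+2N}\le E_i+\WW/2\le f(x_i)-f^*+W_i/\gamma+\WW .
\]
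Average this with the weights $w_i\le1/N$, and use \eqref{eq:lowS} and \eqref{eq:upS}. The result is
\[
E_{k+2N}\le f(z)-f^*+59\WW+112\rho d^2 .
\]
Since $\WW\le2(E_k-E_{k+2N})$ by Lemma~\ref{lem:lyap}, this proves \eqref{eq:master}.

\emph{Step 3: the rate.}
We use the classical fact that \eqref{eq:PL} provides, for every $x$, a minimizer $x^*$ with $\|x-x^*\|\le2\sqrt{(f(x)-f^*)/\mu}$. To see this, take $0<\nu<\sqrt\mu/2$ and minimize the coercive function $z\mapsto\sqrt{f(z)-f^*}+\nu\|z-x\|$. The first term has gradient norm at least $\sqrt\mu/2$ wherever it is positive. So the minimizing $z$ satisfies $f(z)=f^*$ and $\nu\|z-x\|\le\sqrt{f(x)-f^*}$. Now let $\nu\uparrow\sqrt\mu/2$.

Suppose $E_k>0$, and take such an $x^*$ for $x=x_k$. Set
\[
z:=x_k+t(x^*-x_k),\qquad\frac1t:=1+\frac{960\rho}\mu+\frac2{\alpha N}\sqrt{\frac{E_k}\mu}.
\]
Then $d\le2t\sqrt{E_k/\mu}\le\alpha N$ and $120\rho d^2\le tE_k/2$. By convexity, $f(z)\le f(x_k)$ and $f(z)-f^*\le(1-t)E_k$. Hence \eqref{eq:master} gives $E_k-E_{k+2N}\ge tE_k/240$. Since $N\le1/\gamma$, this implies
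\[
(E_k-E_{k+2N})\left(\frac a{\sqrt{E_k}}+\frac b{E_k}\right)\ge2N,\qquad
a:=\frac{960}{\alpha\sqrt\mu},\quad b:=480\left(\frac1\gamma+\frac{960\,\eps}{\alpha\mu}\right).
\]
The sequence $u_j=E_{2Nj}$ is nonincreasing by Lemma~\ref{lem:lyap}. Apply Lemma~\ref{lem:rec} to it, with $M=2N$, $\bar u=3\Delta$ and accuracy $\eta/2$. For $k\ge2Nj$, Lemma~\ref{lem:lyap} gives $\Phi_k\le2E_{2Nj}$. Therefore
\[
f(x_k)-f^*\le\Phi_k\le\eta\qquad\text{for all }k\ge2N+2a\sqrt{3\Delta}+b\log(6\Delta/\eta).
\]
Since $2N\le b$, this proves \eqref{eq:rateN}. It also shows that $\Phi_k$ decays geometrically, so $x_k$ converges to a minimizer. Finally, the stated tuning satisfies \eqref{eq:stepN} and gives $\eps/(\alpha\mu)=2/\gamma$, which proves \eqref{eq:tunedN}.
\end{proof}

\end{document}
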